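# Arc Consistency in Binary Encodings of Non-binary Constraint Satisfaction Problems: A Short Analysis of PW-AC

Claude

*Autonomous unpublished manuscript*

## Abstract

A non-binary Constraint Satisfaction Problem (CSP) can be made binary by turning its constraints into variables. Samaras and Stergiou showed that their algorithm PW-AC enforces arc consistency on this dual encoding in $O(e^3d^k)$ time, for $e$ constraints of arity at most $k$ over domains of size at most $d$. We prove their theorem by a one-paragraph count over a single set. For the same algorithm, and with the same unit-cost operations, the count gives the stronger bound $O(e^2d^k)$, which is tight for PW-AC. It applies unchanged to the hidden variable and double encodings.

## 1. Introduction

Constraints on many variables are often given as tables of allowed tuples. The dual encoding (Dechter & Pearl, 1989) treats each table as the domain of a new variable and requires overlapping tuples to agree. Arc consistency (AC) in this encoding prunes strongly. However, the new domains can have $d^k$ elements, and the bound for a generic AC algorithm is $O(e^2d^{2k})$.

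The main theoretical result of Samaras and Stergiou (2005, Proposition 4.1) is that a specialized algorithm, PW-AC, needs only $O(e^3d^k)$ time. The algorithm divides tuples into groups according to their values on shared variables. The proof introduces the number $f$ of shared variables and multiplies three estimates: $e^2d^f$ revisions, $d^{k-f}$ tuples per revision, and $e$ updates per tuple. The first estimate grows with $f$ and the second shrinks, so overlaps of different sizes have to be accounted for separately.

In this paper we show that these estimates are unnecessary. The groups partition one set, whose elements we call *slots*, and no line of the algorithm handles a slot twice. It is therefore enough to count the slots. Charging work to objects that are deleted only once is a standard technique, used for example in AC-4 (Mohr & Henderson, 1986). With it we make the following contributions:

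- We prove that PW-AC enforces AC on the dual encoding in $O(e^2d^k)$ time, in the cost model of Samaras and Stergiou. The proof uses no earlier result, and it never refers to the size of an overlap, the size of a group, or the cost of a revision.

- The same proof gives $O(ekd^k)$ for the hidden variable encoding, a bound that Samaras and Stergiou obtain with a second algorithm and a second analysis. It also gives $O(e(e+k)d^k)$ for the double encoding.

- We give short proofs of their comparison between these last two encodings. When search maintains AC and assigns only original variables in a fixed order, the asymptotic cost in the double encoding is at most polynomially greater and can be exponentially smaller.

Section 2 fixes the definitions. Section 3 proves the main result, and Section 4 treats the other two encodings. Section 5 reviews related work and Section 6 concludes. Appendix A shows how the unit-cost operations can be implemented within the same time bound.

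## 2. Background

In this section we define CSPs and describe the three encodings in a common form.

### 2.1 Basic Definitions

A CSP has a finite set of *original variables*, each with a nonempty initial domain of at most $d$ values. A *tuple* on a set of original variables gives each of them a value from its initial domain. Two tuples *agree* if they coincide on their common variables.

There are $e$ constraints. Each has a *scope* of between 1 and $k$ original variables, and a set of allowed tuples on that scope. We assume that every variable occurs in a constraint. We also assume that every constraint allows some tuple, since otherwise the problem can be rejected at once.

### 2.2 Binary Encodings

**Definition 2.1** An *encoding* is a binary CSP of the following form. Each variable $u$ has a scope $vars(u)$ of at most $k$ original variables, and its domain $D(u)$ is a nonempty set of tuples on $vars(u)$. Each binary constraint joins two variables and requires their tuples to agree. Two such variables $u,v$ are *neighbours*, and the ordered pairs $(u,v)$ and $(v,u)$ are *arcs*.

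We write $m$ for the number of binary constraints. We assume $m\ge1$, as there is otherwise nothing to propagate. The standard encodings are special cases of the definition:

- The *dual encoding* (DE) has one *dual variable* for each constraint, whose domain is the set of allowed tuples. Two dual variables are neighbours when their scopes intersect. Here $m\le e(e-1)/2$.

- The *hidden variable encoding* (HVE) (Rossi, Petrie, & Dhar, 1990) has both the dual and the original variables, where an original variable $x$ has scope $\{x\}$. Each dual variable is joined to the original variables in its scope. Here $m\le ek$.

- The *double encoding* (Stergiou & Walsh, 1999) has the variables of the HVE and the binary constraints of both encodings. Here $m\le e(e-1)/2+ek$.

**Definition 2.2** A family of subdomains $D'(u)\subseteq D(u)$ is *arc consistent* if none of them is empty and, for every arc $(u,v)$, each tuple in $D'(v)$ agrees with some tuple in $D'(u)$. The latter tuple is called a *support*. To *enforce AC* is to reduce the domains to the largest arc consistent family, or to report that no such family exists.

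## 3. Algorithms for the Dual Encoding

In this section we restate PW-AC, verify it, and bound its running time. We work with an arbitrary encoding, since this takes no extra effort.

### 3.1 Arc Consistency

**Definition 3.1** A *slot* is a triple $(u,v,\tau)$, where $(u,v)$ is an arc and $\tau$ is any tuple on $vars(u)$, allowed or not. The slot is *live* while $\tau\in D(u)$. For a tuple $a$ on $vars(u)\cap vars(v)$, the *group* $[u,v,a]$ consists of the slots $(u,v,\tau)$ in which $\tau$ extends $a$. Its *partner* is $sup([u,v,a])=[v,u,a]$.

The groups are nonempty and partition the slots, and distinct groups have distinct partners. We write $GroupOf(s)$ for the group of slot $s$. Directly from the definition:

> $(*)$ If $(v,u,\tau)\in sup(g)$, then $\tau$ has a support in $D(u)$ if and only if $g$ contains a live slot.

Figure 1 gives PW-AC in this notation, with its subroutines written inline. The original version buffers the groups found in line 11 and moves them to $Q$ at the end of the iteration, which adds constant work per group.

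```
function PW-AC
 1: for each group g, set counter(g) to 0
 2: for each live slot s, increment counter(GroupOf(s))
 3: Q ← the groups whose counter is 0
 4: while Q is not empty
 5:    pop a group g = [u,v,a] from Q
 6:    for each slot (v,u,τ) in sup(g)
 7:       if τ ∈ D(v)
 8:          remove τ from D(v)
 9:          for each neighbour w of v
10:             h ← GroupOf(v,w,τ); decrement counter(h)
11:             if counter(h) = 0, put h in Q
12:    if D(v) is empty, return INCONSISTENCY
13: return CONSISTENCY
```

Figure 1: The algorithm PW-AC of Samaras and Stergiou (2005).

**Proposition 3.1** PW-AC enforces AC on any encoding.

**Proof:** Between iterations of the while loop, each counter equals the number of live slots in its group. So the groups that have entered $Q$ are exactly those with no live slot, and each has entered once. In particular, the algorithm terminates.

By $(*)$, line 8 removes only tuples with no support in $D(u)$. By induction, every arc consistent family therefore stays inside the current domains, and the answer INCONSISTENCY is correct.

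If line 13 is reached, no domain is empty. Every group with no live slot has been popped, so its partner has no live slot either. By $(*)$, the final domains are arc consistent. They contain every other arc consistent family, so they form the largest one. □

#### 3.1.1 Complexities

We count operations as Samaras and Stergiou do. Each of the following takes constant time: evaluating $GroupOf$ or $sup$, stepping to the next member of a group, and testing or updating a counter, a domain, or $Q$.

**Proposition 3.2** On an encoding with $m$ binary constraints, PW-AC takes $O(md^k)$ time. In particular, it enforces AC on the DE in $O(e^2d^k)$ time.

**Proof:** There are at most $2md^k$ slots, and hence at most that many groups. We show that each line handles each slot or group at most once. This is clear for lines 1–3. After that the counters only decrease, so a group enters $Q$ at most once, which covers lines 4, 5 and 12. The partners of distinct groups are disjoint, so lines 6–8 reach each slot $(v,u,\tau)$ at most once. A tuple $\tau$ is removed from $D(v)$ at most once, so lines 9–11 reach each slot $(v,w,\tau)$ at most once. □

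This proves the $O(e^3d^k)$ theorem with a factor of $e$ to spare. The earlier analysis pays for lines 9–11 every time line 6 reaches a tuple. That can happen once per neighbour, but only the first visit can pass the test in line 7.

The new bound is tight for PW-AC. Take $e\ge2$ constraints that share a variable and allow $d^k$ tuples each. On the DE of this problem, line 2 alone performs $e(e-1)d^k$ increments.

## 4. Algorithms for the Hidden Variable and Double Encodings

We now apply the count to the other two encodings and compare their behaviour during search.

### 4.1 Arc Consistency

**Corollary 4.1** PW-AC enforces AC on the HVE in $O(ekd^k)$ time and on the double encoding in $O(e(e+k)d^k)$ time.

**Proof:** Apply Propositions 3.1 and 3.2 with the bounds on $m$ from Section 2.2. □

### 4.2 Search Algorithms

By MAC we mean depth-first search that assigns only original variables, enforces AC at the root and after each assignment, and stops at the first solution. We use the *asymptotic cost* that Samaras and Stergiou adopt from Bacchus, Chen, van Beek, and Walsh (2002). It charges each visited node with the worst-case time bound of the propagation algorithm, so it compares bounds rather than running times on individual instances. The next two statements correspond to Propositions 5.2 and 5.3 of Samaras and Stergiou.

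**Proposition 4.1** Under a fixed variable and value ordering, MAC in the HVE can have exponentially greater cost than MAC in the double encoding, even with $d=2$ and $k=3$.

**Proof:** Take 0-1 variables $x_1,\dots,x_r,y,z$, assigned in this order, where $r\ge2$. For each $i$, let constraint $c_i$ have scope $\{x_i,y,z\}$. Constraint $c_1$ allows the tuples with $y\ne z$, and the others allow the tuples with $y=z$.

No allowed tuple of $c_1$ agrees with an allowed tuple of $c_2$. So MAC in the double encoding stops at the root, at cost $O(r^2)$.

In the HVE, consider any assignment to some of the $x_i$. Keep all values of the unassigned original variables and all allowed tuples that agree with the assignment. These domains are arc consistent. Hence MAC visits all $2^r$ assignments to $x_1,\dots,x_r$. □

**Proposition 4.2** Under the same fixed variable and value ordering, the cost of MAC in the double encoding, using PW-AC, is $O(1+e/k)$ times the cost of MAC in the HVE.

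**Proof:** The double encoding has the same variables as the HVE and includes its constraints. So, under any partial assignment, a family that is arc consistent in the double encoding is also arc consistent in the HVE. The search tree of the former is therefore a subtree of that of the latter. Both trees are traversed in the same order, up to the same first solution if there is one. Thus MAC visits no more nodes in the double encoding. The ratio of the bounds per node is $e(e+k)d^k/(ekd^k)=1+e/k$. □

## 5. Related Work

Support counters, and the practice of bounding the total number of decrements, go back to the Horn satisfiability algorithm of Dowling and Gallier (1984) and to AC-4 (Mohr & Henderson, 1986). Mohr and Masini (1988) extended AC-4 to tables, and PW-AC on the HVE is essentially their algorithm. Berkholz and Verbitsky (2013, Theorem 5.2) use the same kind of accounting for AC on coloured graphs. Our proof applies this principle to PW-AC. Letting slots range over all tuples allows one count to cover the groups, the scans and the counter updates together.

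The closest earlier bound is due to Van Hentenryck, Deville, and Teng (1992). They enforce AC on piecewise functional constraints in time proportional to the number of constraints times the domain size. Samaras and Stergiou observed that the constraints of the DE are of this type. Substituting $e^2$ and $d^k$ for the two parameters gives $O(e^2d^k)$, so this bound is implicit in the earlier work, for a different algorithm. That route first develops the generic algorithm AC-5, parameterized by two procedures, and then instantiates the procedures for piecewise constraints. Proposition 3.2 needs neither step, and it concerns PW-AC itself. We are not aware of an earlier proof of the quadratic bound for PW-AC.

The algorithm, including its groups, partners and counters, is due to Samaras and Stergiou (2005). Lecoutre, Paparrizou, and Stergiou (2013) later combined counters on constraint intersections with simple tabular reduction.

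## 6. Conclusion

We bounded the running time of PW-AC by counting the slots that its groups partition. This replaces the original product of estimates by a single count, and lowers the bound for the dual encoding from $O(e^3d^k)$ to a tight $O(e^2d^k)$ in the same cost model. The count does not depend on how the scopes overlap, so it serves all three binary encodings.

## Appendix A

The unit-cost operations of Section 3.1.1 are inherited from the original analysis. Here we show that they can be implemented on a random access machine, even when $k$ is not constant. The implementation may use more space than the original one.

We assume that values are numbered within $\{0,\dots,d-1\}$, that scopes are listed in a common order, and that a tuple is stored in one word as a number in base $d$. Once the scopes are sorted, converting the input to this form takes $O(k)$ steps per allowed tuple. We take $d\ge2$, since for $d=1$ every encoding is already arc consistent.

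**Proposition A.1** For input in this form, the operations of Section 3.1.1 take constant time after preprocessing that uses $O(md^k)$ time and space.

**Proof:** Regard every initial domain as $\{0,\dots,d-1\}$, leaving the sets $D(u)$ unchanged. This only adds slots that are never live, and there are still at most $2md^k$ slots. For each of the at most $2m$ variables with a neighbour, store $D(u)$ as a Boolean array together with its cardinality.

For each arc $(u,v)$, find the shared variables by merging the two scopes, in $O(k)\subseteq O(d^k)$ time. For every prefix $\sigma$ of a tuple on $vars(u)$, let $p(\sigma)$ be the number formed by its digits at shared positions. The empty prefix has $p=0$, and appending a digit $b$ gives

$$
p(\sigma b)=\begin{cases} d\,p(\sigma)+b & \text{if the new position is shared,}\\ p(\sigma) & \text{otherwise.}\end{cases}
$$

There are at most $1+d+\dots+d^k\le 2d^k$ prefixes, so $p$ can be tabulated in $O(d^k)$ time.

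On complete tuples, $p$ numbers the groups of the arc. So $GroupOf$ is a table lookup, and the counters form an array. The partner of a group has the same number on the reverse arc. Finally, one pass over the table builds the list of members of each group. Summing over the $2m$ arcs gives the bound. □
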